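# A short proof of the Joosten–Talman intersection theorem on the unit simplex using $n+1$ labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short and self-contained proof is given of the intersection theorem of Joosten and Talman. The theorem concerns closed coverings of the unit simplex $S^n$ that are indexed by ordered pairs and satisfy, at each boundary point, one of two boundary conditions. Its original proof rests on a simplicial algorithm with $n(n+1)$ rays and vector labels. We show that a point at which the first boundary condition fails is already a solution, and that if there is no such point, one index of each pair can be ignored. What remains is a parity count with $n+1$ integer labels, which is carried out in full. No fixed point theorem, property of triangulations, linear programming step or nondegeneracy assumption is needed.

Key words: Intersection theorem, integer labelling, directed cycle.

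## 1 Introduction

The existence of an economic equilibrium is often established by means of an intersection theorem on the unit simplex $S^n=\{x\in\mathbb R^{n+1}_+\mid \sum_j x_j=1\}$. Such a theorem gives boundary conditions under which certain members of a closed covering of $S^n$ have a common point. In the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), the KKM lemma, and in the theorem of Freidenfelds (1974), there is one set for each of the $n+1$ goods. Joosten and Talman (1993, Theorem 5.1) unified these two results by using a set $C(+i,-j)$ for each ordered pair of goods. One may think of it as the set of prices at which good $i$ is scarcest and good $j$ most abundant.

The only earlier proof of their theorem known to us is the original one. It labels a point of $C(+i,-j)$ with the difference of the $i$-th and $j$-th unit vectors, runs the $n(n+1)$-ray algorithm until a convex combination of labels vanishes, and passes to the limit in both the points and the weights. It therefore depends on the $QV$-triangulation, on the rules for moving between simplices of varying dimension, and on the termination of a pivoting procedure that is developed under a nondegeneracy assumption. General theories of vector labellings and balanced coverings can be found in van der Laan, Talman and Yang (2001), Musin (2015) and Bludov (2025). None of this is used below.

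The idea of the present proof is to read $x\in C(+i,-j)$ as an arc from $i$ to $j$ in a directed graph attached to $x$. The theorem then says that one of these graphs has a cycle. To obtain a cycle it is not necessary to balance incoming against outgoing arcs, as vector labels do. It suffices that every index has an incoming arc. We may therefore label a point by the head $j$ alone, and ordinary integer labelling does the rest. The second boundary condition plays no part in that argument, because any point where it is needed has a cycle among its own zero coordinates.

This reduction is the new element of the paper. It would allow us to finish by quoting the KKM lemma, but that lemma is a special case of the theorem, so we prove what we need directly. The ingredients of this part are classical. Lemma 3.1 is the lemma of Sperner (1928) for a regular grid, its proof is an arrangement of his parity argument, and the passage to the limit is that of Knaster, Kuratowski and Mazurkiewicz. The tours of Section 2 list the vertices of the simplices in the subdivision of Freudenthal (1942). Their cyclic description and the rule for replacing a point go back to Kuhn (1968) and to the work of Hansen in Scarf (1973); see also Ivanov (2022, Section 4). We never need to know that tours form a subdivision. For proofs of Brouwer's theorem in the same spirit, see Kuhn (1960) and Takeuchi and Suzuki (2011) on the cube, and Petri and Voorneveld (2018) on the simplex.

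Section 2 introduces cycles and tours, and Section 3 contains the parity count. In Section 4 we prove the intersection theorem and recall its two classical corollaries.

## 2 Preliminaries

Throughout, $n\ge1$, $I^k=\{1,\dots,k\}$, and $e(h)$ is the $h$-th unit vector in $\mathbb R^{n+1}$. The boundary $\operatorname{bd}S^n$ consists of the points of $S^n$ having a zero coordinate.

A *cycle* in a directed graph is a sequence of arcs $i_1\to i_2\to\dots\to i_r\to i_1$ with $r\ge1$ and $i_1,\dots,i_r$ distinct. If every element of a nonempty finite set $J$ has a successor in $J$, then $J$ contains a cycle: follow successors until an element repeats. The same holds with predecessors in place of successors.

Fix a positive integer $m$. For $k\in I^{n+1}$, let $G_k$ be the finite set of nonnegative integer vectors $y\in\mathbb R^{n+1}$ with $\sum_h y_h=m$ and $y_h=0$ for $h>k$.

**Definition 2.1** A *$k$-tour* is a sequence $(y^1,\dots,y^k)$ of points of $G_k$ whose $k$ *steps*
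$$y^2-y^1,\ \dots,\ y^k-y^{k-1},\ y^1-y^k$$
are, in some order, the $k$ distinct vectors
$$e(2)-e(1),\ \dots,\ e(k)-e(k-1),\ e(1)-e(k).$$

The only $1$-tour is $(m\,e(1))$, with the single step $0$. For $k\ge2$, each coordinate in $I^k$ is raised by one in exactly one step, is lowered by one in exactly one step, and is otherwise unchanged. In particular, two points of a tour differ by at most one in every coordinate.

A *rotation* $(y^{s+1},\dots,y^k,y^1,\dots,y^s)$, $s\in I^k$, of a $k$-tour is again a $k$-tour. The $k$ rotations are distinct, since their last steps are distinct.

## 3 The parity count

**Lemma 3.1** *Let every $y\in G_{n+1}$ carry a label $\ell(y)\in I^{n+1}$ such that $y_{\ell(y)}>0$. Then there is an $(n+1)$-tour whose points carry all $n+1$ labels.*

**Proof.** The labels on a $k$-tour lie in $I^k$. Call the tour *complete* if all of these $k$ labels occur, and let $a_k$ be the number of complete $k$-tours up to rotation. Since $a_1=1$, it suffices to show that $a_k\equiv a_{k-1}\pmod 2$ for $2\le k\le n+1$. Let $D$ be the set of $k$-tours $(y^1,\dots,y^k)$ with
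$$\{\ell(y^1),\dots,\ell(y^{k-1})\}=I^{k-1}.$$
We pair off members of $D$ in two ways.

*Rotating.* Exactly $a_k$ members of $D$ have $\ell(y^k)=k$. In any other member, $y^k$ shares its label with exactly one $y^s$, $s<k$. The rotation that puts $y^s$ last is a different member of $D$, and repeating the operation restores the original. Hence $|D|\equiv a_k \pmod 2$.

*Interchanging the last two steps.* This operation replaces $y^k$ by
$$w=y^{k-1}+(y^1-y^k)=y^1-(y^k-y^{k-1}). \tag{1}$$
If $w\ge0$, the result is a different member of $D$, and repeating the operation restores the original. Hence $|D|$ has the parity of the number of *blocked* members, those for which $w$ has a negative coordinate. We show that this number is $a_{k-1}$.

Suppose $w_i<0$, so that $i\in I^k$. By (1), $y^1_i=0$, the last step lowers coordinate $i$, and the step before it raises coordinate $i$. No other step changes this coordinate, so $y^1_i=\dots=y^{k-1}_i=0$. None of these points can have label $i$, and therefore $i=k$. The last two steps are thus $e(k)-e(k-1)$ and $e(1)-e(k)$, in this order. Deleting $y^k$ leaves a complete $(k-1)$-tour with last step $e(1)-e(k-1)$.

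Conversely, take a complete $(k-1)$-tour with this last step. Then $y^{k-1}_{k-1}\ge1$, because the last step lowers this coordinate if $k\ge3$, and because $y^1=m\,e(1)$ if $k=2$. Appending $y^k=y^{k-1}+e(k)-e(k-1)$ therefore gives a member of $D$, and it is blocked since $w_k=-1$. Deleting and appending are inverse to each other. As every complete $(k-1)$-tour has exactly one rotation with last step $e(1)-e(k-1)$, there are $a_{k-1}$ blocked members. $\square$

## 4 The intersection theorem

The following is Theorem 5.1 of Joosten and Talman (1993). Their formulation leaves one index implicit in each of the two boundary conditions. We quantify it existentially, which agrees with their proof and gives the weakest hypothesis. Which condition holds may vary from point to point, and any of the sets may be empty.

**Theorem 4.1** *Suppose $S^n$ is covered by closed sets $C(+i,-j)$, $i,j\in I^{n+1}$, and each $x\in\operatorname{bd}S^n$ satisfies at least one of the following conditions:*

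*(a) $x\in C(+i,-j)$ for some $i$ and some $j$ with $x_j>0$;*

*(b) for every $i$ with $x_i=0$ there is a $j$ with $x\in C(+i,-j)$.*

*Then there are a point $x^*\in S^n$ and a nonempty set $T^*\subset I^{n+1}$ such that each $i\in T^*$ has $j,k\in T^*$ with $x^*\in C(+i,-j)\cap C(+k,-i)$.*

**Proof.** Say that $i\to j$ is an *arc at $x$* if $x\in C(+i,-j)$. It suffices to find a point $x^*$ whose arcs contain a cycle, for the indices on the cycle then form a set $T^*$ as required.

Suppose first that for some $x\in S^n$ every arc at $x$ ends in $J=\{j\mid x_j=0\}$. Since the sets cover $S^n$, there is an arc at $x$, so $J\neq\emptyset$ and $x\in\operatorname{bd}S^n$. Condition (a) fails at $x$, so (b) holds. Thus every element of $J$ has a successor, which lies in $J$, and there is a cycle at $x$.

Otherwise every $x\in S^n$ lies, for some $j$ with $x_j>0$, in the closed set
$$F_j=\bigcup_{i=1}^{n+1}C(+i,-j).$$
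Given $m$, label each $y\in G_{n+1}$ with such a $j$ for $x=y/m$. Lemma 3.1 yields points $x^{m,j}\in F_j\cap S^n$, $j\in I^{n+1}$, any two of which differ by at most $1/m$ in every coordinate. By compactness, along a subsequence of $m\to\infty$ they all converge to one point $x^*\in S^n$, and $x^*$ lies in every $F_j$. So every index has a predecessor at $x^*$, and there is a cycle at $x^*$. $\square$

The proof shows slightly more than is stated. Under the hypotheses of the theorem, either some boundary point has a cycle among its zero coordinates, or there is a point at which all $n+1$ indices have an incoming arc.

The two classical results follow by the substitutions of Joosten and Talman. In both proofs indices are taken modulo $n+1$.

**Corollary 4.1 (KKM lemma)** *If $C_1,\dots,C_{n+1}$ are closed subsets of $S^n$ and each $x\in S^n$ lies in some $C_j$ with $x_j>0$, then these sets have a common point.*

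**Proof.** Put $C(+(j+1),-j)=C_j$ and let the other sets be empty. Then (a) holds everywhere. The set $T^*$ of Theorem 4.1 is closed under $j\mapsto j+1$, so it equals $I^{n+1}$ and $x^*$ lies in every $C_j$. $\square$

**Corollary 4.2 (Freidenfelds' theorem)** *If closed sets $C_1,\dots,C_{n+1}$ cover $S^n$ and each $C_j$ contains the facet $\{x\in S^n\mid x_j=0\}$, then these sets have a common point.*

**Proof.** Put $C(+j,-(j+1))=C_j$ and let the other sets be empty. Then (b) holds on the boundary, and we conclude as before. $\square$

By Corollary 4.1, any proof of Theorem 4.1 also proves the KKM lemma. Conversely, our proof uses Lemma 3.1 only to obtain the conclusion of that lemma for $F_1,\dots,F_{n+1}$. Beyond this, the theorem requires only that arcs be followed until an index repeats.
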